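\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=32mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\rd}{\mathrm{d}}

\title{A Short Proof of Minimaxity for Simple Bayes Estimators\\
of a Normal Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maruyama (2026) gave an explicit range of the shrinkage constant in which the
simple Bayes estimators of Maruyama and Strawderman (2006) dominate the usual
estimator of a normal variance under entropy loss. We give a shorter proof,
based on the Cauchy--Schwarz inequality and the first three moments of a beta
distribution. With no additional work, the proof yields a strictly wider range,
whose endpoint grows linearly in the dimension rather than as its square root.
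\end{abstract}

\noindent\textbf{MSC2020 subject classification:} Primary 62C20.\\
\textbf{Keywords:} Minimaxity, generalized Bayes estimator, entropy loss,
variance estimation.

\section{Introduction}
Suppose that $X\sim\mathcal{N}_p(\theta,\sigma^2I_p)$ and
$S\sim\sigma^2\chi^2_n$ are observed independently, where $p,n\geq1$ and neither
$\theta$ nor $\sigma^2$ is known. An estimator $\delta$ of $\sigma^2$ is judged
by its risk $R(\theta,\sigma^2,\delta)$, the expectation of the entropy loss
\[
 L(\delta,\sigma^2)=\frac{\delta}{\sigma^2}-\log\frac{\delta}{\sigma^2}-1.
\]
The usual estimator $S/n$ is minimax, and hence so is any estimator that
dominates it. That $X$ can be used to improve on multiples of $S$ was discovered
by \citet{Stein1964}. Under the present loss, his method gives the truncated
estimator $\min\{S/n,(S+\|X\|^2)/(n+p)\}$.

Smooth improvements were later found by \citet{BZ1974} and \citet{Straw1974}.
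Our subject is the generalized Bayes estimator of \citet{MS2006},
\begin{equation}\label{simple}
 \hat\sigma^2=\left(1-\frac{\alpha}{\alpha+1+\|X\|^2/S}\right)\frac{S}{n},
 \qquad \alpha>0,
\end{equation}
which shares its shrinkage factor with an estimator of $\theta$ in
\citet{MS2005}. \citet[Theorem 3.1]{Maru2026} proved that \eqref{simple}
dominates $S/n$ if
\begin{equation}\label{old}
 0<\alpha\leq\alpha_*=\frac{-(n+2)+\sqrt{(n+2)^2+16p}}{2n}.
\end{equation}
His proof introduces an auxiliary power of $1+\|X\|^2/S$, and proceeds through
a monotonicity check, a sign-change argument and beta integrals with shifted
parameters. We show that one application of the Cauchy--Schwarz inequality can
replace these steps.

Section~\ref{sec:Bayes} recalls, as background only, why \eqref{simple} is
generalized Bayes. Section~\ref{sec:minimax}, which can be read on its own,
proves domination for
\begin{equation}\label{new}
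 0<\alpha\leq\alpha_{**}=\frac{4p(n+p+4)}{n\{(n+2)(n+p+4)+4p\}},
\end{equation}
a range that strictly contains \eqref{old} for all $n$ and $p$.

\section{Bayesianity}\label{sec:Bayes}
The material in this section is due to \citet{MS2005,MS2006}. Put
$\eta=1/\sigma^2$ and $a=(n\alpha-p)/2-1$. Give $(\lambda,\eta)$ the improper
density $\lambda^a(1-\lambda)^{n/2-1}\eta^a$ on $(0,1)\times(0,\infty)$, and let
\[
 \theta\mid\lambda,\eta\sim
 \mathcal{N}_p\Bigl(0,\frac{1-\lambda}{\lambda\eta}I_p\Bigr).
\]
Then $X\mid\lambda,\eta\sim\mathcal{N}_p(0,(\lambda\eta)^{-1}I_p)$, so the
posterior of $(\lambda,\eta)$ is proportional to the integrand of
\begin{align*}
 M(x,s)&=\int_0^1\!\!\int_0^\infty
 \lambda^{n\alpha/2-1}(1-\lambda)^{n/2-1}\eta^{n(1+\alpha)/2-1}
 e^{-\eta(s+\lambda\|x\|^2)/2}\,\rd\eta\,\rd\lambda\\
 &\propto s^{-n/2}(s+\|x\|^2)^{-n\alpha/2}.
\end{align*}
The second line is obtained by integrating out $\eta$ and substituting
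$t=\lambda(s+\|x\|^2)/(s+\lambda\|x\|^2)$. The Bayes rule under entropy loss is
the reciprocal of
\[
 E[\eta\mid x,s]=-2\frac{\partial}{\partial s}\log M(x,s)
 =\frac{n}{s}\left(1+\frac{\alpha s}{s+\|x\|^2}\right),
\]
and this reciprocal is \eqref{simple}.

\section{Minimaxity}\label{sec:minimax}
We state \eqref{new} in the equivalent form in which it arises in the proof.

\begin{theorem}\label{main}
Suppose that $\alpha>0$ and
\begin{equation}\label{cond}
 \frac{1}{n\alpha}\geq\frac{n+2}{4p}+\frac{1}{n+p+4}.
\end{equation}
Then $R(\theta,\sigma^2,\hat\sigma^2)<R(\theta,\sigma^2,S/n)$ for all
$(\theta,\sigma^2)$. In particular, $\hat\sigma^2$ dominates $S/n$ whenever
$0<\alpha\leq\alpha_*$.
\end{theorem}

\begin{proof}
Put $T=(S+\|X\|^2)/\sigma^2$ and $B=S/(S+\|X\|^2)$, so that $S/\sigma^2=TB$ and
$\hat\sigma^2=S/\{n(1+\alpha B)\}$. Both risks are finite, since $0<B<1$ almost
surely. For $x>0$,
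\begin{equation}\label{log}
 x-\log(1+x)=\int_0^x\frac{t}{1+t}\,\rd t>\frac{x^2}{2(1+x)}.
\end{equation}
Hence the loss difference $D=L(S/n,\sigma^2)-L(\hat\sigma^2,\sigma^2)$ satisfies
\begin{equation}\label{D}
 D=\frac{T}{n}\,\frac{\alpha B^2}{1+\alpha B}-\log(1+\alpha B)
 >\alpha\left\{\left(\frac{T}{n}+\frac{\alpha}{2}\right)
 \frac{B^2}{1+\alpha B}-B\right\}.
\end{equation}

Represent $\|X\|^2/\sigma^2$ as $\chi^2_{p+2J}$, where $J$ is Poisson with mean
$\|\theta\|^2/(2\sigma^2)$ and the pair $(J,\|X\|^2)$ is independent of $S$.
Write $E_j$ for expectation given $J=j$, and put $q=p+2j$ and $m=n+q$. Given
$J=j$, the variables $T\sim\chi^2_m$ and $B\sim\mathrm{Beta}(n/2,q/2)$ are
independent. The first three moments of $B$ are $b_0$, $b_0b_1$ and $b_0b_1b_2$,
where
\[
 b_i=\frac{n+2i}{m+2i}.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{CS}
 E_j\left[\frac{B^2}{1+\alpha B}\right]
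 \geq\frac{(E_j[B^2])^2}{E_j[B^2(1+\alpha B)]}=\frac{b_0b_1}{1+\alpha b_2}.
\end{equation}
Since $E_j[T/n]=1/b_0$, it follows from \eqref{D} and \eqref{CS} that
\begin{align*}
 \frac{1+\alpha b_2}{\alpha b_0}\,E_j[D]
 &>\left(\frac{b_1}{b_0}-1\right)-\frac{\alpha b_1}{2}-\alpha(b_2-b_1)\\
 &=\frac{2q\alpha}{m+2}
 \left\{\frac{1}{n\alpha}-\frac{n+2}{4q}-\frac{1}{n+q+4}\right\},
\end{align*}
where the equality holds term by term. As $q\geq p$, the expression in braces is
nonnegative by \eqref{cond}. Thus $E_j[D]>0$ for every $j$, and so $E[D]>0$.

For the last assertion, $k=n\alpha_*$ solves $k(k+n+2)=4p$. Hence
$k<2\sqrt p\leq p+1$ and
\[
 \frac{1}{n\alpha_*}=\frac{n+2+k}{4p}=\frac{n+2}{4p}+\frac{1}{n+2+k}
 >\frac{n+2}{4p}+\frac{1}{n+p+4}.
\]
Therefore every $\alpha\in(0,\alpha_*]$ satisfies \eqref{cond}, with strict
inequality.
\end{proof}

\begin{remark}
The preliminary reduction is not new. Conditioning on $J$ goes back to
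\citet{Stein1964}, and \citet{Maru2026} uses it together with the independence
of $T$ and $B$. Inequality \eqref{log} is his inequality (3.3) evaluated at
$x/(1+x)$; he attributes the technique to \citet{MS2006}.

The proofs differ in how they treat the denominator $1+\alpha B$. Following
\citet{Straw1974}, \citet{Maru2026} writes the integrand as a monotone function
times a function with one sign change. This requires choosing an exponent,
verifying both properties, and integrating the second factor. In \eqref{D}, the
negative term is simply $-B$, and the denominator occurs only in a positive
term. The single lower bound \eqref{CS} is then enough.
\end{remark}

\begin{remark}
For fixed $n$ and $p\to\infty$, we have $\alpha_*\sim2\sqrt p/n$, whereas
$\alpha_{**}>4p/\{n(n+6)\}$ for all $n$ and $p$. For $n\geq3$, domination
requires
\[
 \alpha<\frac{4p}{n^2-4},
\]
so $\alpha_{**}$ is optimal up to a factor $1+O(1/n)$, uniformly in $p$.

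To see the necessity, take $\theta=0$, so that $q=p$. The law of $B$ reweighted
by $B/b_0$ has mean $b_1$. Apply Jensen's inequality under this law to the
concave function $b/(1+\alpha b)$ and the convex function $1/(1+\alpha b/2)$.
With the equality in \eqref{D} and $\log(1+x)\geq x/(1+x/2)$ for $x\geq0$, this
gives
\[
 E[D]\leq\frac{\alpha b_1}{1+\alpha b_1}-\frac{\alpha b_0}{1+\alpha b_1/2}.
\]
Since $b_1/b_0<(n+2)/n$, the inequality $E[D]\geq0$ forces
\[
 \alpha\,\frac{n-2}{2n}<\alpha\left(1-\frac{b_1}{2b_0}\right)
 \leq\frac{1}{b_0}-\frac{1}{b_1}=\frac{2p}{n(n+2)},
\]
which is the stated bound.
\end{remark}

\begin{thebibliography}{9}

\bibitem[Brewster and Zidek(1974)]{BZ1974}
Brewster, J.~F. and Zidek, J.~V. (1974).
Improving on equivariant estimators.
\emph{Ann. Statist.} \textbf{2} 21--38.

\bibitem[Maruyama(2026)]{Maru2026}
Maruyama, Y. (2026).
Minimax simple Bayes estimators of a normal variance.
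arXiv:2603.00553.

\bibitem[Maruyama and Strawderman(2005)]{MS2005}
Maruyama, Y. and Strawderman, W.~E. (2005).
A new class of generalized Bayes minimax ridge regression estimators.
\emph{Ann. Statist.} \textbf{33} 1753--1770.

\bibitem[Maruyama and Strawderman(2006)]{MS2006}
Maruyama, Y. and Strawderman, W.~E. (2006).
A new class of minimax generalized Bayes estimators of a normal variance.
\emph{J. Statist. Plann. Inference} \textbf{136} 3822--3836.

\bibitem[Stein(1964)]{Stein1964}
Stein, C. (1964).
Inadmissibility of the usual estimator for the variance of a normal distribution
with unknown mean.
\emph{Ann. Inst. Statist. Math.} \textbf{16} 155--160.

\bibitem[Strawderman(1974)]{Straw1974}
Strawderman, W.~E. (1974).
Minimax estimation of powers of the variance of a normal population under
squared error loss.
\emph{Ann. Statist.} \textbf{2} 190--198.

\end{thebibliography}
\end{document}
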